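# Ranking Median Regression: Minimax Sample Complexity through Tractable Local Consensus

Claude

*Autonomous unpublished manuscript*

## Abstract

Ranking median regression is the task of predicting a random permutation $\Sigma$ of $n$ items from a covariate $X\in\mathbb R^d$ under the Kendall $\tau$ loss. Suppose that the conditional pairwise probabilities are $M$-Lipschitz, stochastically transitive and at distance at least $H$ from $1/2$. Clémençon, Korba and Sibony (2018) proved that a tractable nearest neighbor rule trained on $N$ examples then has excess risk of order at most $(n^4/H)(M^d/N)^{1/(d+2)}$. We determine the minimax sample complexity of this model up to factors that depend on $d$ alone, jointly in $n$, $M$, $H\in[0,1/4]$ and the target accuracy. The optimal excess risk goes through three regimes, of orders $N^{-1/(d+2)}$, $N^{-1/d}$ and $N^{-1}$. In the last two, the number of items costs only a logarithmic factor, and this factor is necessary. A single polynomial-time rule, which is not told $H$, attains the optimum in all three regimes, even without any margin. It combines nearest neighbor estimates at several scales in a linear program and rounds the solution to a permutation. The main tool is a rounding theorem whose guarantee does not deteriorate with $n$.

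**Keywords:** Consensus ranking, Kemeny median, label ranking, linear programming, local learning, minimax lower bounds, nearest neighbors, randomized rounding

## 1. Introduction

An individual with features $X$ orders $n$ items according to a random permutation $\Sigma$. From $N$ independent copies of $(X,\Sigma)$, one wishes to learn a rule $s$ such that $s(X)$ and $\Sigma$ disagree on few pairs of items. Clémençon et al. (2018) named this problem *ranking median regression* and approached it by *local consensus*: the prediction at $x$ is an aggregate of the rankings observed near $x$. Their Theorem 13 bounds the excess risk of two nearest neighbor rules of this kind. The first solves an NP-hard aggregation problem for each prediction. The second is easy to compute, but its guarantee requires a margin $H>0$ and grows like $n^4/H$. This leaves two questions open: how many examples does the problem require, and can an efficient algorithm succeed with that many?

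We answer both. We characterize the minimax sample complexity up to constants depending only on the dimension $d$, and we show that it is attained in polynomial time. For instance, under the margin assumption and for large $N$, the optimal excess risk is of order
$$\frac{M^d\log n}{NH^{d+1}}.$$
Without a margin, it is of order $(n^4M^d/N)^{1/(d+2)}$ for large $N$. An intermediate regime, which does not exist for two items, connects these rates.

The main difficulty is the aggregation step. Estimated pairwise preferences may contain cycles, and breaking them carelessly reverses pairs on which the population has a strong opinion. General approximation algorithms for this task lose factors that grow with $n$. Our rule estimates strong preferences from small neighborhoods and weak ones from large neighborhoods, so that the total cost of the errors decreases polynomially with the strength of the preference. We then give a rounding procedure whose loss is only polylogarithmic in that strength. The resulting series converges, and aggregation costs a constant factor.

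The article is structured as follows. Section 2 fixes the framework and reviews earlier work. Section 3 states the minimax theorem and its consequences. Section 4 describes the rounding procedure and the learning rule, and Section 5 concludes. The proofs are gathered in the Appendix.

## 2. Preliminaries

We write $\mathbb I\{\mathcal E\}$ for the indicator of an event, $\#E$ for the cardinality of a set and $\mathfrak S_n$ for the set of permutations of $[\![n]\!]=\{1,\dots,n\}$. Throughout, $n\ge2$ and
$$D=n(n-1)/2 .$$
Logarithms are natural unless a base is shown. The symbols $c_d$ and $C_d$ denote positive constants that depend only on $d$ and may change from one statement to the next.

### 2.1 Consensus Ranking and Stochastic Transitivity

A permutation $\sigma$ gives rank $\sigma(i)$ to item $i$. For an $n\times n$ matrix $z$ and a set $F$ of ordered pairs, put $z(F)=\sum_{(i,j)\in F}z_{i,j}$. We associate with $\sigma$ the matrix and the set
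$$z^\sigma_{i,j}=\mathbb I\{\sigma(i)<\sigma(j)\},\qquad I(\sigma)=\{(i,j):\ \sigma(i)>\sigma(j)\}.$$
The Kendall distance is then $d_\tau(\pi,\sigma)=z^\pi(I(\sigma))$. For $\Sigma\sim P$, let $L_P(\pi)=\mathbb E[d_\tau(\pi,\Sigma)]$ and $p_{i,j}=\mathbb P\{\Sigma(i)<\Sigma(j)\}$, $i\neq j$. The minimizers of $L_P$ are the *Kemeny medians* of $P$, and the minimum is denoted by $L_P^*$.

**Definition 1** *A distribution $P$ is stochastically transitive if, for all distinct $i,j,l$, the inequalities $p_{i,j}\ge1/2$ and $p_{j,l}\ge1/2$ imply $p_{i,l}\ge1/2$.*

In this case the weak majority relation is a total preorder. Hence some $\sigma$ satisfies $p_{i,j}\le1/2$ for all $(i,j)\in I(\sigma)$, and we call such a permutation *compatible* with $P$. Since $L_P(\pi)=\sum_{i\ne j}z^\pi_{i,j}p_{j,i}$, a compatible $\sigma$ is a Kemeny median and, as in Korba et al. (2017),
$$L_P(\pi)-L_P^*=2\sum_{(i,j)\in I(\sigma)}(1/2-p_{i,j})\,z^\pi_{i,j}.\tag{1}$$

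### 2.2 The Regression Model

Equip $\mathbb R^d$, $d\ge1$, with any norm, and let $\mathbb B$ be a closed ball of diameter $1$. The covariate $X$ has law $\mu$ on a measurable set $\mathcal X\subset\mathbb B$. Every bounded covariate can be rescaled in this way. No other condition is placed on $\mu$ or $\mathcal X$, and in particular $\mathcal X$ may be disconnected. Let $P_x$ be the law of $\Sigma$ given $X=x$, with pairwise probabilities $p_{i,j}(x)$. The risk of a rule $s:\mathcal X\to\mathfrak S_n$ is $\mathcal R(s)=\mathbb E[d_\tau(s(X),\Sigma)]$, and its minimum is $\mathcal R^*=\mathbb E[L^*_{P_X}]$.

**Assumption 1** *For every $x\in\mathcal X$, $P_x$ is stochastically transitive.*

**Assumption 2** *For every $x\in\mathcal X$ and $i<j$, $|p_{i,j}(x)-1/2|\ge H$.*

**Assumption 3** *For all $x,x'\in\mathcal X$, $\sum_{i<j}|p_{i,j}(x)-p_{i,j}(x')|\le M\|x-x'\|$.*

These are the hypotheses of Clémençon et al. (2018), except that we also allow $H=0$, in which case Assumption 2 is void. We denote by $\mathcal L(M,H)$ the set of laws of $(X,\Sigma)$ that satisfy all three for some $\mathcal X\subset\mathbb B$. A learning algorithm receives i.i.d. copies $(X_1,\Sigma_1),\dots,(X_N,\Sigma_N)$ of $(X,\Sigma)$ and may be randomized. Expected risks include its internal randomness.

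### 2.3 Earlier Guarantees

Let $s_{k,N}(x)$ be a Kemeny median of the rankings attached to the $k$ nearest neighbors of $x$. Let $\widetilde s_{k,N}(x)$ be the majority order of these rankings when it is a strict total order, and their Borda ranking otherwise. The result we improve is the following.

**Theorem 2** *(Clémençon et al. (2018), Theorem 13) Let $d\ge3$. Under Assumption 3,*
$$\mathbb E[\mathcal R(s_{k,N})-\mathcal R^*]\le D\left(k^{-1/2}+2\sqrt{c_1}\,M(k/N)^{1/d}\right),$$
*where $c_1$ depends on the support of $\mu$. If Assumptions 1 and 2 also hold with $H>0$, then $\widetilde s_{k,N}$ satisfies the same bound multiplied by $1+D/(2H)$.*

**Remark 3** (ON THE BORDA FALLBACK) *The rule $\widetilde s_{k,N}$ does need a margin. Take $n=6$ and $\Sigma$ independent of $X$. Items $1,2,3$ come first, in the order $1,2,3$ with probability $3/5$ and $2,3,1$ otherwise. Items $4,5,6$ follow in uniformly random order. Assumptions 1 and 3 hold. As $k\to\infty$, the last three items form an empirical majority cycle with probability bounded away from zero, by the central limit theorem. Items $1$ and $2$ have mean ranks $9/5$ and $8/5$, so the Borda ranking eventually reverses them, at cost $1/5$. The excess risk therefore does not tend to zero.*

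Later work has mostly viewed the problem as one of structured prediction. Korba et al. (2018) and Nowak-Vila et al. (2019) analyze least squares surrogates. The closest result to ours is that of Cabannes et al. (2021), who obtain fast and even exponential rates for nearest neighbors under margin conditions. Their smoothness condition ties the regression function to the $\mu$-mass of balls, which Assumption 3 does not do, and their decoding step is an exact Kemeny aggregation for the present loss. Vogel and Clémençon (2020) and Fotakis et al. (2022) study pairwise classifiers from VC classes under partial feedback, and the latter also analyze trees in a noiseless sparse model. To our knowledge, the minimax complexity of $\mathcal L(M,H)$ has not been determined. For $n=2$ the problem is binary classification, where the exponents of $N$ are classical (Audibert and Tsybakov, 2007). Our concern is the joint dependence on all the parameters, together with tractability.

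On the algorithmic side, Kemeny aggregation has constant factor approximations (Ailon et al., 2008) and an approximation scheme (Kenyon-Mathieu and Schudy, 2007). Their error is relative to $L_P^*$, which may be of order $D$, and the scheme is not polynomial in the inverse accuracy. Controlling the *excess* risk in this way would require approximating a general weighted feedback arc set problem. The classical ratio for that problem is $O(\log n\log\log n)$ (Seymour, 1995; Even et al., 1998), and the Unique Games Conjecture excludes a constant one (Guruswami et al., 2008).

## 3. Minimax Ranking Median Regression

For a target excess risk $\varepsilon>0$, set $h_\varepsilon=\max(H,\varepsilon/D)$ and
$$\Psi(\varepsilon)=\frac1{h_\varepsilon^2}\left\{\log\frac{eDh_\varepsilon}{\varepsilon}+\frac{M^d}{\varepsilon\,\max(\varepsilon,h_\varepsilon)^{d-1}}\,\log\frac{eDh_\varepsilon}{\max(\varepsilon,h_\varepsilon)}\right\}.\tag{2}$$
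Let $\widehat s_N$ be the multiscale nearest neighbor rule of subsection 4.2. Its only tuning parameter is $M$, and each prediction takes time polynomial in $n$ and $N$. Our main result is that $\Psi(\varepsilon)$ examples are necessary and sufficient, up to constants.

**Theorem 4** (MINIMAX SAMPLE COMPLEXITY) *Let $n\ge2$ and $d\ge1$.*

*(i) Let $M\ge0$, $0\le H\le1/2$ and $0<\varepsilon\le D/2$. If $N\ge C_d\Psi(\varepsilon)$, then for every law in $\mathcal L(M,H)$,*
$$\mathbb E[\mathcal R(\widehat s_N)-\mathcal R^*]\le\varepsilon .$$

*(ii) Let $0\le H\le1/4$, $M\ge2H$ and $0<\varepsilon\le D/96$. If $N\le c_d\Psi(\varepsilon)$, then every learning algorithm, whatever its running time, has expected excess risk larger than $\varepsilon$ for some law in $\mathcal L(M,H)$.*

The condition $M\ge2H$ only excludes a degenerate case. If $M<2H$, no $p_{i,j}$ can cross $1/2$ on $\mathcal X$, so the optimal rule ignores $X$. For $M\ge2H$, formula (2) takes the following forms.

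| Accuracy | $\Psi(\varepsilon)$, within a factor $2$ |
|---|---|
| $\varepsilon\ge DH$ | $(D/\varepsilon)^2\,\{1+(M/\varepsilon)^d\}$ |
| $H\le\varepsilon\le DH$ | $H^{-2}\,\{1+(M/\varepsilon)^d\}\,\log(eDH/\varepsilon)$ |
| $\varepsilon\le H$ | $M^d\log(eD)\,/\,(H^{d+1}\varepsilon)$ |

**Learning rates.** For comparison with Theorem 2, we restate the upper bound in terms of $N$, bounding the logarithm of the middle regime by a multiple of $\log n$.

**Corollary 5** *Under Assumptions 1 and 3, for all $N\ge1$,*
$$\mathbb E[\mathcal R(\widehat s_N)-\mathcal R^*]\le C_d\left\{\left(\frac{D^2M^d}{N}\right)^{1/(d+2)}+\frac D{\sqrt N}\right\}.\tag{3}$$
*If Assumption 2 also holds with $H>0$, the same rule satisfies*
$$\mathbb E[\mathcal R(\widehat s_N)-\mathcal R^*]\le C_d\left\{\min\left(M\Big(\frac{\log n}{NH^2}\Big)^{1/d},\ \frac{M^d\log n}{NH^{d+1}}\right)+\frac D{\sqrt N}\,e^{-c_dNH^2}\right\}.\tag{4}$$

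**Remark 6** (ON THE SIZE OF THE GAIN) *With the best choice of $k$, Theorem 2 gives a bound of order $(D^2/H)(M^d/N)^{1/(d+2)}$ for its tractable rule. In (3) the factor $D^2/H$ becomes $D^{2/(d+2)}$ and no margin is needed. In (4) the exponent of $N$ improves as well. A rate $1/N$ can also be deduced from Proposition 7 and Theorem 9 of Clémençon et al. (2018), by exact empirical risk minimization on a grid of mesh of order $H/M$. That bound is of order $n^3M^d\log n/(NH^{d+1})$, which exceeds the optimum by a factor $n^3$.*

**Dropping transitivity.** The first half of Theorem 2 does not use Assumption 1. The following elementary complement settles that case.

**Proposition 7** *(i) Under Assumption 3 alone, for all $d\ge1$ and $1\le k\le N$,*
$$\mathbb E[\mathcal R(s_{k,N})-\mathcal R^*]\le D/\sqrt k+4M(k/N)^{1/d}.$$

*(ii) Fix $A,a,\gamma>0$. Unless $\mathrm{NP}\subset\mathrm{BPP}$, no algorithm running in time polynomial in $(n,N)$ has expected excess risk at most $An^aN^{-\gamma}$ for all $n$, $N$ and all laws with constant $X$.*

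Taking $k=\lceil(2D/\varepsilon)^2\rceil$ in (i) matches the lower bound of Theorem 4 for $H=0$. Thus transitivity alone does not change the order of the sample complexity, but it makes that order attainable in polynomial time.

## 4. Tractable Local Consensus Methods

We first explain how to turn a fractional ranking into a permutation, and then how to learn a good fractional ranking near a query point.

### 4.1 Fractional Rankings and Their Rounding

A *fractional ranking* is an element of the polytope
$$\mathcal Z=\left\{z\in[0,1]^{n\times n}:\ z_{i,i}=0,\quad z_{i,j}+z_{j,i}=1\ \ (i\ne j),\quad z_{i,l}\le z_{i,j}+z_{j,l}\ \ \text{for all }i,j,l\right\}.$$
This standard relaxation (see *e.g.* Ailon et al., 2008) contains every $z^\sigma$. For a nonempty set $S$ of items, put $\ell(S)=\#S-1$. The procedure below, started from $S=[\![n]\!]$, lists the items from first to last and so defines a random permutation. Each call uses fresh randomness.

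---

**THE ROUNDING PROCEDURE**

**Inputs.** A matrix $z\in\mathcal Z$ and a set $S$, with $\ell=\ell(S)$. If $\ell=0$, return the single item of $S$.

1. (CUT.) Compute $g_S(i)=\sum_{l\in S}z_{l,i}$ for $i\in S$. Draw $\theta$ uniformly in $[3\ell/5,\,2\ell/3]$ and set $A=\{i\in S:\ g_S(i)\le\theta\}$. If $\ell(A)\le5\ell/6$, the children of $S$ are $A$ and $S\setminus A$, in this order.

2. (CARVE.) Otherwise, draw $r$ uniformly in $[1/10,\,1/5]$ and, independently, a uniformly random enumeration $c_1,\dots,c_{\#A}$ of $A$. Set
$$A_a=\{i\in A:\ z_{c_a,i}\le r\}\setminus(A_1\cup\dots\cup A_{a-1}),\qquad 1\le a\le\#A .$$
The children of $S$ are $A_1,\dots,A_{\#A},\,S\setminus A$, in this order.

**Output.** Apply the procedure to each nonempty child and concatenate the lists.

---

The set $A$ is nonempty because $g_S$ has mean $\ell/2$ on $S$. The sets $A_a$ cover $A$ because $z_{i,i}=0$.

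**Theorem 8** (ROUNDING) *Let $\pi$ be obtained by rounding $z\in\mathcal Z$. For every $\sigma\in\mathfrak S_n$, every $F\subset I(\sigma)$ and every $\lambda\ge1$,*
$$\mathbb E[z^\pi(F)]\le430\,\lambda^2\,z(F)+11000\,e^{-\lambda}\,z(I(\sigma)).$$

Here $\sigma$ stands for the unknown median and $F$ for a set of pairs that are expensive to reverse. The procedure knows neither. Errors of $z$ outside $F$ affect the pairs in $F$ only through the exponentially small second term, and no constant depends on $n$.

The ingredients have several sources. Comparing scores with ranks goes back to Coppersmith et al. (2010). Carving balls in random order is due to Calinescu et al. (2005), with the refined analysis of Fakcharoenphol et al. (2004); see Li (2025) for a directed version. Allowing a large distortion on an exponentially small share of the pairs is the idea behind the scaling distortion of Abraham et al. (2011). The feature we add is that this share is measured relative to the distance $z(I(\sigma))$, which can be far smaller than $D$. The two fast regimes of Theorem 4 depend on it.

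**Remark 9** (ON FEEDBACK ARC SETS) *Suppose that placing $i$ before $j$ costs $\omega_{i,j}\ge0$, with $0<\kappa\le\omega_{i,j}+\omega_{j,i}\le1$. Let $\sigma$ have minimum cost $\mathrm{OPT}$, and let $z$ minimize the linear cost over $\mathcal Z$. Then*
$$\kappa\, z(I(\sigma))\le\sum_{(i,j)\in I(\sigma)}(\omega_{i,j}z_{i,j}+\omega_{j,i})\le2\,\mathrm{OPT}.$$
*Apply Theorem 8 with $\lambda=\log(e/\kappa)$ to the sets $\{(i,j)\in I(\sigma):\omega_{i,j}>y\}$ and integrate over $y\in[0,1]$. This shows that $\pi$ has expected cost $O(\log^2(e/\kappa))\,\mathrm{OPT}$. Jafarov et al. (2020) prove a guarantee of a similar kind for correlation clustering.*

### 4.2 A Multiscale Nearest-Neighbor Rule

Let $\rho_k(x)$ be the distance from $x$ to its $k$-th nearest neighbor among $X_1,\dots,X_N$. Ties between neighbors are broken by index. A *level* is a number $t\in\{1/2,1/4,1/8,\dots\}$. For a level $t$ and an integer $q\ge1$, put $k(t,q)=16q/t^2$. When $k(t,q)\le N$, put
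$$B_{t,q}(x)=\left\lfloor4M\rho_{k(t,q)}(x)/t\right\rfloor .$$
The *error budget* at level $t$ is
$$G_t(x)=\min\left\{D2^{-q}+B_{t,q}(x):\ q\ge1,\ k(t,q)\le N\right\},\tag{5}$$
with $\min\emptyset=+\infty$. Its two terms account for the pairs whose probability is estimated with an error of order $t$, through noise and through bias respectively. The level $t$ is *active* at $x$ if $G_t(x)\le D$. In that case $q_t(x)$ denotes the smallest minimizer in (5).

---

**THE MULTISCALE NEAREST-NEIGHBOR RULE**

**Inputs.** The training sample, the constant $M$ and a query point $x$.

1. (ESTIMATION.) For each active level $t$, compute the pairwise frequencies $\widehat p^{\,t}_{i,j}$ among the $k(t,q_t(x))$ nearest neighbors of $x$. Set
$$\widehat F_t=\{(i,j):\ i\ne j,\ \widehat p^{\,t}_{i,j}\le1/2-t/2\}.$$

2. (FRACTIONAL CONSENSUS.) With a fixed deterministic solver, compute
$$\widehat z\in\operatorname*{argmin}_{z\in\mathcal Z}\ \max_{t\text{ active}}\ z(\widehat F_t)/G_t(x).\tag{6}$$
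If no level is active, take $\widehat z=z^{\mathrm{id}}$.

**Output.** The permutation $\widehat s_N(x)$ obtained by rounding $\widehat z$.

---

Problem (6) is a linear program with $O(n^2)$ variables and $O(n^3+\log N)$ constraints, whose coefficients have $O(N+\log n)$ bits. Rounding splits fewer than $n$ sets, each in $O(n^2)$ operations. The rule therefore runs in polynomial time, counting a distance evaluation or a uniform draw as one operation.

Choosing $k$ locally is a familiar device; see Kpotufe (2011), Anava and Levy (2016), Gadat et al. (2016) and Balsubramani et al. (2019). Here one value of $k$ is kept for each level, and (6) reconciles the resulting estimates.

The upper bound of Theorem 4 follows from a more general inequality. It involves the expected number of pairs with margin below $h$,
$$\nu(h)=\sum_{i<j}\mathbb P\{|p_{i,j}(X)-1/2|<h\}.$$
For $h>0$ and $0<m\le D$, write $\bar m=\max(m,1)$ and
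$$\Phi(h,m)=\frac1{h^2}\left\{\log\frac{eD}m+\frac{(M/h)^d}{m\,\bar m^{\,d-1}}\log\frac{eD}{\bar m}\right\},$$
so that $\Psi(\varepsilon)=\Phi(h_\varepsilon,\varepsilon/h_\varepsilon)$.

**Theorem 10** *Suppose that Assumptions 1 and 3 hold. For all $h\in(0,1/2]$ and $m\in(0,D]$ such that $N\ge C_d\Phi(h,m)$,*
$$\mathbb E[\mathcal R(\widehat s_N)-\mathcal R^*]\le C_d\,h\,\{\nu(h)+m\}.$$

**Remark 11** (ON SOFT MARGINS) *Fix $n$ and $M$, and suppose that $\nu(h)=O(h^\alpha)$ for some $\alpha>0$. The choice $m=h^\alpha$ gives the rate $N^{-(1+\alpha)/(2+d+\alpha)}$, although the rule does not know $\alpha$. This is the minimax rate found by Audibert and Tsybakov (2007) for binary classification with a Lipschitz regression function and a density that may vanish.*

## 5. Conclusion and Perspectives

We have determined the sample complexity of ranking median regression under the smoothness and margin assumptions of Clémençon et al. (2018). We have also shown that, under transitivity, polynomial-time prediction costs only a constant factor in sample size.

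Several questions remain. The rule adapts to the margin but takes $M$ as an input, and we do not know whether adaptation to $M$ is free in every regime. The lower bound does not cover the nearly noiseless range $H>1/4$. The constants have not been optimized and are too large to guide practice. A combinatorial substitute for (6) and an extension to incomplete rankings would also be of interest.

## Appendix

### Proof of Theorem 8

Call *blocks* the sets $S$ with $\ell(S)\ge1$ on which the procedure is run. Call a block *carved* if step 2 is executed on it.

**Shrinkage.** Every nonempty child $S'$ of a block $S$ satisfies
$$\ell(S')\le\tfrac56\,\ell(S).\tag{7}$$
Write $\ell=\ell(S)$. If $A$ is a child produced by step 1, this is the test made in that step. Since $\sum_{i\in S}g_S(i)=\ell(\ell+1)/2$ and $g_S>3\ell/5$ on $S\setminus A$, we have $\#(S\setminus A)\le5(\ell+1)/6$, which gives (7) for $S\setminus A$. Finally, every $i\in A_a\setminus\{c_a\}$ has $z_{i,c_a}\ge4/5$, so $\frac45\ell(A_a)\le g_S(c_a)\le\frac23\ell$.

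The blocks containing a given item $u$ are nested. By (7), for every $y>0$,
$$\sum_{S\ni u,\ \ell(S)\le y}\ell(S)\le6y,\qquad\sum_{S\ni u,\ \ell(S)\ge y}\frac1{\ell(S)}\le\frac6y.\tag{8}$$

Put $\Delta=z(I(\sigma))$ and $\xi(u)=\sum_{l=1}^n|z_{l,u}-z^\sigma_{l,u}|$, so that $\sum_u\xi(u)=2\Delta$. For $u\in S$, let $\mathrm{rk}_S(u)=\sum_{l\in S}z^\sigma_{l,u}$. This is a bijection from $S$ onto $\{0,\dots,\ell(S)\}$, and
$$|g_S(u)-\mathrm{rk}_S(u)|\le\xi(u).\tag{9}$$

A pair $(i,j)\in F$ with $\pi(i)<\pi(j)$ is separated in exactly one block. There it is either a *cut error* ($i\in A$ and $j\notin A$) or a *carving error* ($i\in A_a$ and $j\in A_{a'}$ with $a<a'$). We bound the expected number of each by summing conditional probabilities over the blocks.

**Cut errors.** Assign each pair of $F$ to an endpoint at which $\xi$ is largest, called its *owner*. Consider a block $S$ containing a pair $(i,j)\in F$ with owner $u$. Given the history before $S$ is processed, this pair is a cut error in $S$ with probability at most $15(g_S(j)-g_S(i))_+/\ell(S)$. The triangle inequalities give $g_S(j)-g_S(i)\le\#S\cdot z_{i,j}\le2\ell(S)z_{i,j}$. Together with (9), this bounds the probability by
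$$\min\left\{30z_{i,j},\ \frac{15}{\ell(S)}\Big(2\xi(u)-|\mathrm{rk}_S(i)-\mathrm{rk}_S(j)|\Big)_+\right\}.\tag{10}$$
Owners with $\xi(u)=0$ contribute nothing. For the others, we distinguish three kinds of blocks $S\ni u$.

- *Blocks with $\ell(S)>e^\lambda\xi(u)$.* The second bound in (10) is nonzero for at most $4\xi(u)$ pairs owned by $u$, and it never exceeds $30\xi(u)/\ell(S)$. By (8), these blocks contribute at most $720e^{-\lambda}\xi(u)$ for the pairs owned by $u$.
- *Blocks with $\ell(S)<e^{-\lambda}\xi(u)$.* They all lie in the largest of them, which contains fewer than $e^{-\lambda}\xi(u)$ pairs owned by $u$.
- *The remaining blocks.* By (7) there are at most $1+2\lambda/\log(6/5)\le12\lambda$ of them. They contribute at most $360\lambda z_{i,j}$ for each pair $(i,j)$ owned by $u$.

Summing over $u$, the expected number of cut errors is at most
$$360\lambda\,z(F)+1442\,e^{-\lambda}\Delta.\tag{11}$$

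**Total size of the carved blocks.** Let $S$ be carved and $\ell=\ell(S)$. Then $\#A>5\ell/6+1$, while at most $3\ell/4+1$ items have $\mathrm{rk}_S<3\ell/4$. So more than $\ell/12$ items $u$ satisfy both $\mathrm{rk}_S(u)\ge3\ell/4$ and $g_S(u)\le2\ell/3$. By (9), each of them has $\xi(u)\ge\ell/12$. Therefore
$$\ell^2\le12\sum_{u\in S}\ell\cdot\mathbb I\{\ell\le12\xi(u)\}.$$
Summing over the carved blocks and using (8), we obtain for every realization
$$\sum_{S\text{ carved}}\ell(S)^2\le12\sum_u72\,\xi(u)=1728\,\Delta.\tag{12}$$

**Carving errors in one block.** Condition on the history up to the choice of $A$ in a carved block $S$. For $j\in A$, let $\Gamma_j=\{c\in A:\ z_{c,j}\le1/10\}$. This set contains $j$.

Suppose that $(i,j)$ is a carving error, with $i\in A_a$, and put $c=c_a$. Then
$$z_{c,i}\le r<z_{c,j}\le z_{c,i}+z_{i,j}.$$
In particular $c\notin\Gamma_j$. Moreover, $c$ is enumerated before every element of $\Gamma_j$, since $j$ has not yet been captured. It is also enumerated before every other $c'\in A$ with $z_{c',i}\le z_{c,i}$, since $i$ was not captured earlier.

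Sort $A\setminus\Gamma_j$ by increasing value of $z_{c,i}$. For its $l$-th element, the condition on $r$ has probability at most $10z_{i,j}$. The condition on the enumeration is independent of $r$ and has probability at most $1/(l+\#\Gamma_j)$. Summing over $l$, the pair $(i,j)$ is a carving error with probability at most
$$10z_{i,j}\log(\#A/\#\Gamma_j).$$
The probability is thus at most $10\lambda z_{i,j}$ when $\#\Gamma_j\ge e^{-\lambda}\#A$. The same bound holds trivially when $z_{i,j}>1/10$. Every remaining pair has $i\in\Gamma_j$ and $\#\Gamma_j<e^{-\lambda}\#A$, so there are at most $e^{-\lambda}(\#A)^2\le4e^{-\lambda}\ell(S)^2$ of them. The conditional expected number of carving errors in $S$ is therefore at most
$$10\lambda\,z\big(F\cap(S\times S)\big)+4e^{-\lambda}\ell(S)^2.\tag{13}$$

**Summation over the carved blocks.** Define the *depth* of a carved block as the number of carved blocks that strictly contain it. Let $J=\lceil6\lambda\rceil$, so that $J\le7\lambda$ and $(5/6)^J\le e^{-\lambda}$.

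A pair lies in at most $J$ carved blocks of depth less than $J$. By (12) and (13), these blocks produce at most $70\lambda^2z(F)+6912e^{-\lambda}\Delta$ carving errors in expectation.

Every other carving error is a pair contained in a carved block of depth exactly $J$. Such blocks are disjoint. Those lying in a given carved block $S_0$ of depth $0$ satisfy $\sum_S\ell(S)\le\ell(S_0)$ and, by (7), $\ell(S)\le e^{-\lambda}\ell(S_0)$. A block $S$ contains at most $\ell(S)^2$ pairs of $F$. By (12), there are at most $e^{-\lambda}\sum_{S_0}\ell(S_0)^2\le1728e^{-\lambda}\Delta$ such errors.

Adding these two bounds to (11) gives $\mathbb E[z^\pi(F)]\le430\lambda^2z(F)+10082e^{-\lambda}\Delta$. ∎

### Proof of Theorem 10

We first record a scaling property. For $u>0$ and $v\ge1$,
$$\Phi(uh,m/v)\le(1+\log v)\,u^{-2}\max\{1,(v/u)^d\}\,\Phi(h,m).\tag{14}$$
Indeed, $\max(m/v,1)\ge\bar m/v$, and each logarithm in $\Phi(h,m)$ is at least $1$ and increases by at most $\log v$.

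The next lemma is a standard packing estimate (*cf.* Biau and Devroye, 2015, Chapter 2).

**Lemma 12** *If $X\sim\mu$ is independent of the sample, then $\mathbb E[\rho_k(X)^d]\le2^dk/N$ for $1\le k\le N$.*

**Proof** Put $X_0=X$. For $0\le a\le N$, let $R_a\le1$ be the distance from $X_a$ to its $k$-th nearest neighbor among the other $N$ points. Consider the open balls with centers $X_a$ and radii $R_a/2$. No point lies in $k+1$ of them. Otherwise, the center $X_a$ of the largest of these balls would have $k$ other points at distance less than $R_a$. All the balls lie in a ball of radius $1$, so comparing volumes gives $\sum_a(R_a/2)^d\le k$. Each $R_a$ is distributed as $\rho_k(X)$. ∎

**Lemma 13** *Let $t$ be a level and $0<m\le D$. If $N\ge2^{4d+9}\Phi(t,m)$, then $\mathbb E[G_t(X)]\le m$.*

**Proof** Put $q_0=\lceil\log_2(2D/\bar m)\rceil$ and $q_1=\lceil\log_2(2D/m)\rceil$. Then $1\le q_0\le q_1$, $q_0\le2\log(eD/\bar m)$ and $q_1\le2\log(eD/m)$. The hypothesis gives $k(t,q_1)\le N$. Write $B_q=B_{t,q}(X)$ and $\beta=16(8M/t)^d/(Nt^2)$. Lemma 12 and the hypothesis yield
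$$\mathbb E[B_q^d]\le\beta q\quad(1\le q\le q_1),\qquad\beta q_0\le2^{-d-4}\,m\,\bar m^{\,d-1}.$$

If $m\ge1$, Jensen's inequality gives $\mathbb E[G_t(X)]\le D2^{-q_0}+(\beta q_0)^{1/d}\le m$.

If $m<1$, then $D2^{-q_0}\le1/2$, and we claim that
$$G_t(X)\le D2^{-q_1}+2\sum_{q=q_0}^{q_1}2^{q_0-q}B_q .$$
When $B_{q_0}\ge1$, this follows from $G_t(X)\le1/2+B_{q_0}\le2B_{q_0}$. Otherwise, let $q$ be the largest index in $[q_0,q_1]$ with $B_q=0$, so that $G_t(X)\le D2^{-q}$. If $q=q_1$, the claim holds. If $q<q_1$, it holds because $D2^{-q}\le2^{q_0-q-1}\le2^{q_0-q-1}B_{q+1}$.

Since $B_q$ is a nonnegative integer, $\mathbb E[B_q]\le\mathbb E[B_q^d]\le\beta q$. Hence
$$\mathbb E[G_t(X)]\le m/2+2\beta(2q_0+2)\le m/2+8\beta q_0\le m.\qquad∎$$

The third lemma shows that the fractional consensus meets all the budgets at once, with no loss in the number of levels. For $x\in\mathcal X$, let
$$F_t=\{(i,j):\ i\ne j,\ p_{i,j}(x)\le1/2-t\}.$$

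**Lemma 14** *Under Assumptions 1 and 3, for every $x\in\mathcal X$ and every level $t$,*
$$\mathbb E[\widehat z(F_t)\mid X_1,\dots,X_N]\le10\,G_t(x).$$

**Proof** We work conditionally on $X_1,\dots,X_N$ and drop $x$ from the notation. The claim is trivial for an inactive level, since $\widehat z(F_t)\le D$.

We have $k(2t,4q)=k(t,q)$, $2^{-4q}\le2^{-q}/2$ and $\lfloor y/2\rfloor\le\lfloor y\rfloor/2$. Thus $G_{2t}\le G_t/2$ for every level $t<1/2$. Starting from the smallest active level, we get
$$\sum_{t\text{ active}}G_t\le2D.\tag{15}$$

For an active level $t$, let $\bar p^{\,t}_{i,j}$ be the conditional mean of $\widehat p^{\,t}_{i,j}$, and set
$$W_t=\#\{i<j:\ |\widehat p^{\,t}_{i,j}-p_{i,j}|\ge t/2\},\qquad V_t=\#\{i<j:\ |\widehat p^{\,t}_{i,j}-\bar p^{\,t}_{i,j}|\ge t/4\}.$$
Assumption 3 gives $\sum_{i<j}|\bar p^{\,t}_{i,j}-p_{i,j}|\le M\rho_{k(t,q_t)}$. So at most $B_{t,q_t}\le G_t$ pairs have bias at least $t/4$, and $W_t\le G_t+V_t$. Hoeffding's inequality, applied to each pair separately, gives
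$$\mathbb E[V_t]\le2De^{-2q_t}\le2D4^{-q_t}\le2G_t^2/D .$$
Let $\Lambda=\max_{t\text{ active}}W_t/G_t$. By (15),
$$\mathbb E[\Lambda]\le1+\sum_{t\text{ active}}\mathbb E[V_t]/G_t\le5 .$$

Let $\sigma$ be compatible with $P_x$. If $(i,j)\in\widehat F_t$ and $\sigma(i)<\sigma(j)$, then $p_{i,j}\ge1/2\ge\widehat p^{\,t}_{i,j}+t/2$. Hence $z^\sigma(\widehat F_t)\le W_t$, and the optimal value of (6) is at most $\Lambda$. Likewise, every pair of $F_t\setminus\widehat F_t$ has estimation error at least $t/2$, so $\#(F_t\setminus\widehat F_t)\le W_t$. We conclude that $\widehat z(F_t)\le\widehat z(\widehat F_t)+W_t\le2\Lambda G_t$. ∎

We now prove the theorem. Let $t_0$ be the level in $(h/2,h]$ and put $t_l=2^lt_0$. The sums below run over the integers $l\ge0$ with $t_l\le1/2$.

Fix $x$, let $\sigma$ be compatible with $P_x$, and write $\pi=\widehat s_N(x)$. Note that $F_t\subset I(\sigma)$ for all $t$. Every $y\in[0,1/2]$ satisfies $y\le t_0+\sum_lt_l\,\mathbb I\{y\ge t_l\}$. Therefore (1) gives
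$$L_{P_x}(\pi)-L^*_{P_x}\le2t_0\Big\{z^\pi(I(\sigma))+\sum_l2^lz^\pi(F_{t_l})\Big\}.$$
Conditionally on the sample, apply Theorem 8 to $I(\sigma)$ with $\lambda=1$ and to $F_{t_l}$ with $\lambda=l+1$. Since $\sum_{l\ge0}(2/e)^l<\infty$, the conditional expectation of the right-hand side is at most
$$Ch\Big\{\widehat z(I(\sigma))+\sum_l(l+1)^22^l\,\widehat z(F_{t_l})\Big\},$$
where $C$ is universal. Moreover,
$$\widehat z(I(\sigma))\le\#\{i<j:\ |p_{i,j}(x)-1/2|<h\}+\widehat z(F_{t_0}).$$
Using Lemma 14 and integrating over $x$, we obtain for a universal $C'$
$$\mathbb E[\mathcal R(\widehat s_N)-\mathcal R^*]\le C'h\Big\{\nu(h)+\sum_l(l+1)^22^l\,\mathbb E[G_{t_l}(X)]\Big\}.\tag{16}$$

Set $m_l=m2^{-l(1+1/d)}$. Two applications of (14) give
$$\Phi(t_l,m_l)\le(1+2l)2^{-l}\,\Phi(t_0,m)\le2^{d+3}\Phi(h,m).$$
If $N\ge2^{5d+12}\Phi(h,m)$, Lemma 13 shows that $\mathbb E[G_{t_l}(X)]\le m_l$ for every $l$. The sum in (16) is then at most $m\sum_{l\ge0}(l+1)^22^{-l/d}\le C_dm$. ∎

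### Proof of Theorem 4

For $a\ge1$, we have $h_{\varepsilon/a}=uh_\varepsilon$ for some $u\in[1/a,1]$. Applying (14) with $v=au$ yields
$$\Psi(\varepsilon/a)\le a^{d+3}\,\Psi(\varepsilon).\tag{17}$$

**Upper bound.** Let $C\ge1$ be the constant of Theorem 10. Put $\varepsilon'=\varepsilon/(2C)$, $h=h_{\varepsilon'}$ and $m=\varepsilon'/h$. Either $h=H$ and $\nu(h)=0$, or $m=D$. In both cases $\nu(h)\le m$. So the expected excess risk is at most $2Chm=\varepsilon$ as soon as $N\ge C\Psi(\varepsilon')$. Assertion (i) follows from (17).

**Lower bound.** We apply Fano's method at each point of a separated set. At each point, the construction hides one reversed group of items among many candidate groups. Locating that group is what costs the logarithmic factor.

**Lemma 15** *Let $2\le b\le n$, $w=b(b-1)/2$, $0<\eta\le1/4$ with $\eta\ge H$, and $0<\alpha\le1$. Assume that $\alpha=1$ or $M\ge2\eta w$. Put $K_0=\max\{1,\frac12(M/(8\eta w))^d\}$. If*
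$$N\le\frac{K_0\log(eD/w)}{320\,\alpha\eta^2},$$
*then every algorithm has expected excess risk larger than $\alpha\eta w/8$ for some law in $\mathcal L(M,H)$.*

**Proof** *Conditional laws.* Divide the first $Qb$ items into $Q=\lfloor n/b\rfloor$ groups of $b$ consecutive items. Since $D/w\le2(n/b)^2$ and $Q+1\ge\max(2,n/b)$,
$$eD/w\le2e(Q+1)^2\le(Q+1)^5.\tag{18}$$
For $v\in\{0,\dots,Q\}$, define $P^v$ as follows. Start from the identity and reverse the groups independently, group $v$ with probability $1/2+\eta$ and every other group with probability $1/2-\eta$. When $v=0$, no group is singled out.

The majority relation of $P^v$ is the order $\sigma^v$ that reverses group $v$ only, with $\sigma^0=\mathrm{id}$. All margins are at least $\eta$. The $\ell_1$ distance between the vectors $(p_{i,j})_{i<j}$ of $P^v$ and $P^{v'}$ is at most $4\eta w$, and at most $2\eta w$ if $v'=0$. In addition, $d_\tau(\sigma^v,\sigma^{v'})\ge w$ for $v\ne v'$, and
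$$\mathrm{KL}(P^v\,\|\,P^0)\le2\eta\log\frac{1+2\eta}{1-2\eta}\le16\eta^2.$$

*Covariates.* If $K_0>1$, take a maximal subset of $\mathbb B$ whose points are at mutual distance at least $\delta=4\eta w/M$. The balls of radius $\delta$ around them cover $\mathbb B$, so there are at least $(2\delta)^{-d}=2K_0$ points. Call them $x_0,\dots,x_K$, with $K\ge K_0$. If $K_0=1$, let $K=1$ and take $x_0,x_1\in\mathbb B$ at distance $1$.

Give mass $\alpha/K$ to each of $x_1,\dots,x_K$ and mass $1-\alpha$ to $x_0$. Let $\mathcal X$ be the set of points of positive mass. Set $P_{x_0}=P^0$ and $P_{x_a}=P^{v_a}$ for $1\le a\le K$. Every choice of $(v_a)$ gives a law in $\mathcal L(M,H)$. Indeed, Assumption 3 follows from the separation when $K_0>1$. When $K_0=1$, either $\mathcal X$ is a single point or $M\ge2\eta w$.

*Reduction to testing.* Draw the $v_a$ independently and uniformly in $\{0,\dots,Q\}$. Given the output $s$ of the algorithm, let $\widehat v_a$ minimize $v\mapsto d_\tau(s(x_a),\sigma^v)$. If $\widehat v_a\ne v_a$, then $d_\tau(s(x_a),\sigma^{v_a})\ge w/2$. By (1), the excess loss at $x_a$ is then at least $\eta w$.

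Fix $a$ and condition on $(v_{a'})_{a'\ne a}$. The mutual information between $v_a$ and the sample is at most the largest divergence of the law of the sample from its law under $v_a=0$. By (18), it is therefore at most
$$16N\alpha\eta^2/K\le\tfrac1{20}\log(eD/w)\le\tfrac14\log(Q+1).$$
Let $\zeta$ be the conditional probability that $\widehat v_a\ne v_a$. Fano's inequality gives
$$\tfrac34\log(Q+1)\le-\zeta\log\zeta-(1-\zeta)\log(1-\zeta)+\zeta\log Q .$$
If $\zeta\le1/8$, the right-hand side is at most $0.55\log2+\frac18\log Q<\frac34\log(Q+1)$. Hence $\zeta>1/8$. Summing over $a$, the expected excess risk averaged over $(v_a)$ exceeds $\alpha\eta w/8$. ∎

To prove (ii), put $\varepsilon'=24\varepsilon\le D/4$, $h=h_{\varepsilon'}\le1/4$ and $m=\varepsilon'/h\le D$. We apply Lemma 15 with $\eta=h$ and the following choices.

- If $m\ge1$, take $\alpha=1$ and the largest $b\le n$ such that $w\le m$. Then $w\ge m/3$, because $\binom{b+1}2\le3\binom b2$ and $m\le\binom n2$.
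- If $m<1$, then $h=H$. Take $\alpha=m$ and $b=2$, so that $w=1$ and $M\ge2\eta w$. Note that $\log(eD/m)\le\log(eD)/m$.

In both cases $\alpha\eta w/8\ge\varepsilon'/24=\varepsilon$, and
$$\Psi(\varepsilon')=\Phi(h,m)\le\frac{\log(eD/w)}{\alpha\eta^2}\Big\{1+\Big(\frac M{\eta w}\Big)^d\Big\}\le3\cdot8^d\,\frac{K_0\log(eD/w)}{\alpha\eta^2}.$$
So the lemma applies whenever $N\le\Psi(\varepsilon')/(960\cdot8^d)$. By (17), $\Psi(\varepsilon')\ge24^{-d-3}\Psi(\varepsilon)$, which completes the proof. ∎

### Proof of Corollary 5

For $H=0$, we have $\Psi(\varepsilon)=(D/\varepsilon)^2+D^2M^d/\varepsilon^{d+2}$. Take for $\varepsilon$ a sufficiently large multiple, depending on $d$, of the expression in braces in (3). If $\varepsilon\le D/2$, apply Theorem 4(i). Otherwise, the excess risk is at most $D\le2\varepsilon$. This proves (3).

Now let $H>0$, and let $C\ge1$ be the constant of Theorem 4(i). Put
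$$y=\frac{2C(M/H)^d\log(eD)}{NH^2},\qquad m=\max\left\{\min(y,y^{1/d}),\ eD\,e^{-NH^2/(2C)}\right\}.$$
We have $\log(eD)=O(\log n)$, and $\sqrt N He^{-NH^2/(4C)}$ is bounded in terms of $C$. Hence $Hm$ is at most the right-hand side of (4), for suitable constants.

If $m\le D$, then $m\bar m^{\,d-1}\ge y$ and $\log(eD/m)\le NH^2/(2C)$. Thus $C\Psi(Hm)=C\Phi(H,m)\le N$, and the expected excess risk is at most $Hm$.

If $m>D$, we use (3). Since $y\le m^d$, its first term is at most $H(D^2y)^{1/(d+2)}\le Hm$. Its second term $D/\sqrt N$ is at most $Hm$ when $NH^2\ge1$. When $NH^2<1$, it is at most a constant multiple of the last term in (4). ∎

### Proof of Proposition 7

Let $\widehat P$ be the empirical law of the rankings of the $k$ nearest neighbors of $x$, with pairwise probabilities $\widehat p_{i,j}$. For every $\pi$, we have $|L_{\widehat P}(\pi)-L_{P_x}(\pi)|\le\sum_{i<j}|\widehat p_{i,j}-p_{i,j}(x)|$. As in Lemma 4 of Clémençon et al. (2018), the excess loss of a median of $\widehat P$ is therefore at most twice this sum. Given $X_1,\dots,X_N$, each $\widehat p_{i,j}$ has variance at most $1/(4k)$, and the absolute biases add up to at most $M\rho_k(x)$. The conditional expected excess loss is thus at most $D/\sqrt k+2M\rho_k(x)$. Lemma 12 and Jensen's inequality give (i).

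For (ii), recall that computing a Kemeny median of $V$ given rankings is NP-hard (Bartholdi et al., 1989). Under their empirical law, any permutation that is not a median has excess loss at least $1/V$. Run the supposed algorithm on $N=\lceil(3AVn^a)^{1/\gamma}\rceil$ draws from this law. By Markov's inequality it returns a median with probability at least $2/3$, and it does so in polynomial time. ∎
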